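\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm, amsmath, amssymb, bm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{note}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eqdis}{\overset{d}{=}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\iT}{^{-\mathsf{T}}}
\renewcommand{\vec}[1]{{\bm{#1}}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\hA}{\widehat{\mat{A}}}
\newcommand{\hW}{\widehat{\mat{W}}}
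\newcommand{\proofpart}[2]{\par\addvspace{\medskipamount}\noindent\emph{\textbf{Part #1: #2.}}}

\title{Minimax scatter estimation under $\alpha$-symmetric distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under elliptical symmetry and Huber's $\varepsilon$-contamination, the minimax rate for
estimating a $d\times d$ scatter matrix from $n$ observations is $\varepsilon+\sqrt{d/n}$.
\citet{BN} obtained an upper bound of the same order for $\alpha$-symmetric distributions.
We determine the minimax rate for affine images of $\alpha$-symmetric distributions, up to
constant factors, for every $\alpha\in(0,2)$ and all small enough $\varepsilon$ and $d/n$.
With $\beta$ the conjugate index of $\alpha$, it is
\[
\varepsilon+\sqrt{\frac{\log d}{n}}
+\Big(\frac dn\Big)^{1/\beta}\Big(\varepsilon+\frac dn\Big)^{1-2/\beta}.
\]
In high dimension, scatter is therefore easier to estimate for every $\alpha<2$ than in the
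elliptical case. For $1<\alpha<2$, contamination and dimension interact, and the rate can
exceed both the uncontaminated rate and the modulus of continuity by a power of $n$. The rate
is attained by an affine equivariant estimator that uses neither the marginal distribution nor
$\varepsilon$. No moments and no independence of the coordinates are assumed.
\end{abstract}

\noindent\textbf{MSC classes:} Primary 62C20; 62G35; 62H12

\section{Introduction: Scatter estimation beyond elliptical symmetry}

A robust estimator must cope with sampling noise and with outliers at the same time. The model
of \citet{Huber64} accounts for both: the observations are drawn from
$(1-\varepsilon)P+\varepsilon Q$, where $P$ is the distribution of interest and $Q$ is
arbitrary. When $P$ is elliptical, the best possible accuracy of scatter estimation in this
model is known. \citet{CGR18} proved that it is of order $\varepsilon+\sqrt{d/n}$ in the
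operator norm, and that it is achieved by maximizing the scatter halfspace depth
\citep[see also][]{Zhang,PVB}.

The $\alpha$-symmetric distributions \citep{CKS,Mis} retain the property behind that result,
namely that all one-dimensional projections agree up to scale. A random vector $\vec Z$ in
$\R^d$ is \emph{$\alpha$-symmetric} if
\begin{equation}\label{eq: symmetric}
\inner{\vec u,\vec Z}\eqdis\norm{\vec u}_\alpha Z_1\quad\text{for all }\vec u\in\R^d,
\qquad\text{where }\norm{\vec u}_\alpha=\Big(\sum_{j=1}^d\abs{u_j}^\alpha\Big)^{1/\alpha}.
\end{equation}
Let $P$ be the distribution of $\vec X=\vec\mu+\mat A\vec Z$ with $\mat A$ non-singular. For
$\alpha=2$ this is the elliptical model. For $\alpha<2$ it contains all non-singular linear
mixtures of independent, identically distributed symmetric $\alpha$-stable variables, and many
distributions with dependent components. The scale of $\inner{\vec u,\vec X}$ is
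$\norm{\mat A\T\vec u}_\alpha$, so we measure the error of an estimate $\mat B$ of $\mat A$ by
the worst relative error in these scales,
\begin{equation}\label{eq: loss}
L(\mat B,\mat A)=\sup_{\vec u\ne\vec 0}
\left|\log\frac{\norm{\mat B\T\vec u}_\alpha}{\norm{\mat A\T\vec u}_\alpha}\right|.
\end{equation}
This is an affine invariant pseudometric. For $\alpha=2$ it is locally equivalent to the
relative operator norm error of $\mat B\mat B\T$.

Our starting point is the work of \citet{BN}, who set out to extend the results of
\citet{CGR18} to this model. They introduced a scatter depth built on the $\alpha$-norm. For
$\mat A$ a multiple of the identity, they bounded the error of its maximizer by a multiple of
$\varepsilon+\sqrt{d/n}$, in a pseudometric that is locally equivalent to~\eqref{eq: loss}.
They gave no lower bound, so the question of optimality remained open. Their estimator also
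does not cover a general $\mat A$. It searches among symmetric matrices only, while for
$\alpha\neq2$ we have $L(\mat B,\mat A)=0$ only if $\mat B$ and $\mat A$ have the same columns
up to order and signs.

We show that for $0<\alpha<2$ the minimax rate is
\begin{equation}\label{eq: rate}
R(n,d,\varepsilon)=\varepsilon+\sqrt{\frac{\log d}{n}}
+\Big(\frac dn\Big)^{1/\beta}\Big(\varepsilon+\frac dn\Big)^{1-2/\beta},
\end{equation}
where $\beta=\alpha/(\alpha-1)$ for $\alpha>1$, and $\beta=\infty$ for $\alpha\le1$. Up to
constant factors,
\[
R(n,d,\varepsilon)\asymp\varepsilon+\sqrt{\frac{\log d}{n}}+
\begin{cases}
d/n&\text{if }0<\alpha\le1,\\[2pt]
(d/n)^{1/\alpha}+\varepsilon^{2/\alpha-1}(d/n)^{1-1/\alpha}&\text{if }1<\alpha<2.
\end{cases}
\]
Setting $\beta=2$ in~\eqref{eq: rate} returns the elliptical rate, so one formula describes
the whole range $0<\alpha\le2$.

Two features of~\eqref{eq: rate} have no elliptical counterpart. First, the term $\sqrt{d/n}$
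is absent for every $\alpha<2$. For $\alpha\le1$ and $d\le\sqrt n$, estimating all of $\mat A$
costs no more than estimating a diagonal matrix. Second, the rates found by \citet{CGR18} all
equal the maximum of the uncontaminated rate and a modulus of continuity. \citet{CGR16}
established that principle for the total variation loss, and left other losses open. It fails
in the present model when $1<\alpha<2$. The reason is that most of the information about the
off-diagonal part of $\mat A$ sits in a few extreme observations, and a few outliers suffice
to mask them.

The closest earlier work outside the depth literature concerns independent component analysis.
\citet{SYM} discovered that heavy-tailed independent sources can be separated faster than at
the rate $n^{-1/2}$, in fixed dimension and without outliers. \citet{AGNR} obtained polynomial
sample bounds for heavy-tailed sources. \citet{AY} found the minimax rate $\sqrt{d/n}$ for the
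directions of the columns of $\mat A$ when the sources have more than eight moments, and
\citet{JKV} treated affine images of the cube under contamination. An interaction between
dimension and contamination is known in robust testing \citep{CHLLN}. None of these results
gives a sharp rate in the $\alpha$-symmetric model.

Section~\ref{sec: prelim} contains the assumptions and three auxiliary lemmas. In
Section~\ref{sec: test} we construct a bounded test statistic for sign symmetry whose
distribution is the same for all $\alpha$-symmetric vectors. It is used in
Section~\ref{sec: upper} to define the estimator and to prove the upper bound
(Theorem~\ref{th: upper}). The matching lower bound (Theorem~\ref{th: lower}) is proved in
Section~\ref{sec: lower}.

\smallskip\noindent\textbf{Notations.} From now on $\alpha\in(0,2)$, $d\ge2$, and
$p=\min\{\alpha,1\}$. We write $\norm{\cdot}$ for $\norm{\cdot}_\alpha$ and $\abs{\cdot}$ for
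the Euclidean norm. For a matrix, $\norm{\mat H}=\sup_{\norm{\vec u}=1}\norm{\mat H\vec u}$.
For both vectors and matrices, $\norm{\cdot}^p$ satisfies the triangle inequality. In
particular,
\begin{equation}\label{eq: Neumann}
(1-\norm{\mat H}^p)\norm{\vec u}^p\le\norm{(\mat I+\mat H)\vec u}^p
\le(1+\norm{\mat H}^p)\norm{\vec u}^p,
\end{equation}
and $\norm{\mat H}=\max_j\norm{\mat H\vec e_j}$ if $\alpha\le1$. Here
$\vec e_1,\dots,\vec e_d$ is the canonical basis. The projection onto the coordinates in $J$
is $\mat P_J$. The total variation distance is $\TV$, and
$h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Positive constants $c,C$, and those implied by
$O(\cdot)$, may change from line to line. They depend only on $\alpha$ unless stated
otherwise. For a vector or a matrix, $O(r)$ refers to the norm $\norm{\cdot}$.

\section{Preliminaries on \texorpdfstring{$\alpha$}{alpha}-symmetric distributions}
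\label{sec: prelim}

Let $\vec Z$ be $\alpha$-symmetric, and let $F$ be the distribution function of $Z_1$. We use
two conditions.
\begin{enumerate}[label=($\mathsf{A}_{\arabic*}$), ref=\upshape{($\mathsf{A}_{\arabic*}$)}]
\item\label{A1} $F$ is continuous and $F(1)=3/4$.
\item\label{A2} $\abs{F(t)-F(1)}\ge\kappa\abs{t-1}$ whenever $\abs{t-1}\le\gamma$, for fixed
$\gamma,\kappa>0$.
\end{enumerate}
Continuity of $F$ holds as soon as $\prob(\vec Z=\vec0)=0$ \citep[Theorem~II.2.3]{Mis}, and
$F(1)=3/4$ only fixes the scale of $\mat A$. Condition~\ref{A2} is the growth condition of
\citet[Theorem~11]{BN}. The vector $\vec\mu$, the matrix $\mat A$ and the function $F$ are all
unknown. By~\eqref{eq: symmetric}, multiplying $\mat A$ on the right by a signed permutation
matrix changes neither $P$ nor $L(\cdot,\mat A)$.

Throughout, $\vec S$ denotes the $\alpha$-symmetric vector with characteristic function
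$\exp(-\norm{\vec u}^\alpha)$. Its coordinates are independent and stable. Their density $f$
is smooth and positive, and the classical asymptotic expansions \citep[Section~2.5]{Zol} give
\begin{equation}\label{eq: stable}
c(1+\abs x)^{-1-\alpha}\le f(x)\le C(1+\abs x)^{-1-\alpha},\qquad
\frac{\abs{f'(x)}}{f(x)}\le\frac{C}{1+\abs x}.
\end{equation}
A suitable multiple of $\vec S$ satisfies~\ref{A1} and~\ref{A2} with $\gamma,\kappa$ depending
only on $\alpha$.

The standard scatter halfspace median is affine equivariant, but the next example shows that
its bias is not of order $\varepsilon$ uniformly in $d$.

\begin{example}
The scatter halfspace median of a $1$-symmetric distribution with marginal $F$ is
$\sigma^2\mat I$, where $F(\sigma/\sqrt d)-1/2=1-F(\sigma)$ \citep[Theorem~7]{BN}. For the
Cauchy vector $\vec S$, this gives $\sigma=d^{1/4}$. Contaminate $\vec S$ by the distribution
of $\sqrt d\,\vec S$. The mixture is again $1$-symmetric. The left-hand side of its equation
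is at most $\sigma/(\pi\sqrt d)$, and the right-hand side is at least $\varepsilon/4$ if
$\sigma\le\sqrt d$. Contamination thus multiplies $\sigma$ by at least
$\pi\varepsilon d^{1/4}/4$.
\end{example}

The first lemma removes the unknown $F$ from all statistics that depend only on directions.
For $\alpha=2$ this is the principle behind the estimator of \citet{Tyler}, and for $\alpha=1$
it can be read off the representation of \citet{CKS}. We do not claim it as new.

\begin{lemma}\label{lemma: direction}
Let $\vec Z$ be $\alpha$-symmetric with a continuous marginal. If $\varphi$ is bounded and
measurable, and $\varphi(\lambda\vec x)=\varphi(\vec x)$ for all $\lambda\neq0$, then
$\E\varphi(\vec Z)=\E\varphi(\vec S)$.
\end{lemma}

\begin{proof}
Take $\vec Z$ and $\vec S$ independent. Both $\inner{\vec u,S_1\vec Z}$ and
$\inner{\vec u,Z_1\vec S}$ are distributed as $\norm{\vec u}S_1Z_1$. Hence
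$S_1\vec Z\eqdis Z_1\vec S$, and both scalar factors are almost surely non-zero.
\end{proof}

The second lemma is a variant of the decoupling argument of \citet{BT}. By a \emph{splitting}
we mean a partition of $\{1,\dots,d\}$ into two non-empty sets $I,J$ and a pair $\{l_1,l_2\}$.

\begin{lemma}\label{lemma: decoupling}
Let $d\ge4$, and let $\mat H$ have zero diagonal. There are a splitting and a vector $\vec v$
supported on $I$ such that $\norm{\vec v}=1$ and
$\norm{\mat P_J\mat H\vec v}^p\ge\norm{\mat H}^p/24$.
\end{lemma}

\begin{proof}
Assume $\mat H\neq\mat 0$. Choose $\{l_1,l_2\}$ uniformly at random, and assign every other
index to $I$ or $J$ by a fair coin. For $i\ne j$, the event $\{i\in I,\,j\in J\}$ has
probability $\pi_d=(d-2)(d-3)/(4d(d-1))\ge1/24$. If $\alpha\ge1$, apply the triangle
inequality to $\E\,\mat P_J\mat H\mat P_I=\pi_d\mat H$. If $\alpha<1$, take $i$ with
$\norm{\mat H\vec e_i}=\norm{\mat H}$ and use
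$\E\norm{\mat P_J\mat H\mat P_I\vec e_i}^\alpha=\pi_d\norm{\mat H}^\alpha$. In both cases,
some outcome has $\norm{\mat P_J\mat H\mat P_I}^p\ge\pi_d\norm{\mat H}^p>0$.
\end{proof}

Finally, a near isometry of the $\alpha$-norm is close to a signed permutation, uniformly in
$d$. For $\alpha\ge1$, results of this kind are due to \citet{Sch} and \citet{Als}. We give a
short proof that covers all $\alpha<2$. It rests on the inequality
\begin{equation}\label{eq: Clarkson}
2\abs a^\alpha+2\abs b^\alpha-\abs{a+b}^\alpha-\abs{a-b}^\alpha
\ge(2-\alpha)\min\{\abs a,\abs b\}^\alpha,\qquad a,b\in\R.
\end{equation}
To verify it, let $\abs b\le\abs a$ and use the concavity of $t\mapsto t^{\alpha/2}$ twice, to
get $\abs{a+b}^\alpha+\abs{a-b}^\alpha\le2(a^2+b^2)^{\alpha/2}
\le2\abs a^\alpha+\alpha\abs b^\alpha$.

\begin{lemma}\label{lemma: isometry}
Let $d\ge4$, and suppose that
$e^{-\eta}\norm{\vec u}\le\norm{\mat T\vec u}\le e^\eta\norm{\vec u}$ for all $\vec u\in\R^d$,
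where $0<\eta\le c$. Then $\norm{\mat\Pi\mat T-\mat I}\le C\sqrt\eta$ for some signed
permutation matrix $\mat\Pi$.
\end{lemma}

\begin{proof}
Let $\vec x,\vec y$ have disjoint supports, so that
$\norm{\vec x\pm\vec y}^\alpha=\norm{\vec x}^\alpha+\norm{\vec y}^\alpha$.
Summing~\eqref{eq: Clarkson} over the coordinates of $\mat T\vec x$ and $\mat T\vec y$ gives
\begin{equation}\label{eq: overlap}
\sum_k\min\{\abs{(\mat T\vec x)_k},\abs{(\mat T\vec y)_k}\}^\alpha
\le C\eta\,(\norm{\vec x}^\alpha+\norm{\vec y}^\alpha).
\end{equation}
The same holds for $\mat T^{-1}$.

Write a column as $\mat T\vec e_j=\vec x+\vec y$, with disjoint supports. The vectors
$\mat T^{-1}\vec x$ and $\mat T^{-1}\vec y$ add up to $\vec e_j$, so their coordinates other
than the $j$th have equal absolute values. The left-hand side of~\eqref{eq: overlap} for
$\mat T^{-1}$ is thus $\min\{\norm{\mat T^{-1}\vec x},\norm{\mat T^{-1}\vec y}\}^\alpha$. It
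follows that $\min\{\norm{\vec x},\norm{\vec y}\}^\alpha\le C'\eta$ for every such
decomposition. Let $\pi(j)$ be the first index at which the partial sums of
$\sum_k\abs{T_{k,j}}^\alpha$ exceed $C'\eta$. The terms before $\pi(j)$ sum to at most
$C'\eta$, and so do the terms after it. Hence $\abs{T_{\pi(j),j}}=1+O(\eta)$.
By~\eqref{eq: overlap} for pairs of basis vectors, $\pi$ is injective. After multiplication by
a signed permutation, we may therefore assume that $T_{j,j}=1+O(\eta)$ for all $j$.

Let $\mat H$ be the off-diagonal part of $\mat T$. Take $I,J,\vec v$ from
Lemma~\ref{lemma: decoupling}, and put $\vec r=\mat P_J\mat H\vec v=\mat P_J\mat T\vec v$, so
that $\norm{\vec r}\le e^\eta$. Form $\vec y$ by giving the coordinates of $\vec r$
independent random signs. Conditionally on all signs but the $k$th, we have
$\abs{(\mat T\vec y)_k}\ge\abs{T_{k,k}r_k}\ge\abs{r_k}/2$ with probability at least $1/2$. The
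expectation of~\eqref{eq: overlap} for the pair $\vec v,\vec y$ now yields
$\norm{\vec r}^\alpha\le C\eta$. Thus $\norm{\mat H}\le C\eta^{1/\alpha}\le C\sqrt\eta$.
\end{proof}

\section{A distribution-free test of sign symmetry}\label{sec: test}

The distribution of an $\alpha$-symmetric vector does not change if the signs of some
coordinates are reversed. We will find the columns of $\mat A$ by searching for a basis in
which the data have this symmetry. The search uses the kernel
\begin{equation}\label{eq: kernel}
K(a,b,\vec\zeta)=\frac{a}{\sqrt{a^2+b^2+\abs{\vec\zeta}^2}}\cdot
\frac{b}{\sqrt{b^2+\abs{\vec\zeta}^2}},\qquad a,b\in\R,\ \vec\zeta\in\R^2,
\end{equation}
with $K=0$ if a denominator vanishes. It is odd in $a$, odd in $b$, and invariant under
multiplication of $(a,b,\vec\zeta)$ by a non-zero scalar. For a quadruple
$\theta=(\vec x,\vec y,\vec z_1,\vec z_2)$ of vectors in $\R^d$, put
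\[
K_\theta(\vec w)=K\big(\inner{\vec x,\vec w},\inner{\vec y,\vec w},
(\inner{\vec z_1,\vec w},\inner{\vec z_2,\vec w})\big),\qquad
\Psi(\theta)=\E K_\theta(\vec S).
\]
By Lemma~\ref{lemma: direction}, $K_\theta(\vec Z)$ has the same distribution as
$K_\theta(\vec S)$.

The vectors $\vec z_1,\vec z_2$ measure the overall size of an observation. The vector
$\vec y$ will have a small norm $s$, so that $K_\theta$ responds mainly to observations that
are extreme in the direction $\vec y$. We will see that the variance of $K_\theta$ is
$O(s^\alpha)$, while an error of size $\rho\le cs$ in the basis shifts its mean by about
$\rho s^{\alpha-1}$. This suggests that the error can be detected when
\[
\rho\,s^{\alpha-1}\gtrsim\varepsilon+s^{\alpha/2}\sqrt{d/n}.
\]
Optimizing over $s$ leads to the last term of~\eqref{eq: rate}. The three lemmas of this
section supply the estimates needed to make this rigorous.

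We call the pair $(\vec z_1,\vec z_2)$, and any quadruple ending with it, \emph{regular} if
$\norm{\lambda_1\vec z_1+\lambda_2\vec z_2}\ge\abs{\vec\lambda}/2$ for all
$\vec\lambda\in\R^2$. Since $\norm{\vec\lambda}\ge\abs{\vec\lambda}$, every pair within a
small constant distance of two distinct basis vectors is regular.

\begin{lemma}\label{lemma: tail}
Let $(\vec z_1,\vec z_2)$ be regular and
$\vec\zeta=(\inner{\vec z_1,\vec S},\inner{\vec z_2,\vec S})$. For all $\vec y\in\R^d$ and
$t>0$,
\[
\prob\big(\abs{\inner{\vec y,\vec S}}\ge t\abs{\vec\zeta}\big)\le C(\norm{\vec y}/t)^\alpha .
\]
\end{lemma}

\begin{proof}
We may take $t=1$. Let $\phi(\vec w)=\exp(-\norm{\vec w}^\alpha)$. By~\eqref{eq: Clarkson},
the geometric mean of $\phi(\vec w+\vec y)$ and $\phi(\vec w-\vec y)$ is at least
$\phi(\vec w)\phi(\vec y)$. Therefore
\[
\E\big[(1-\cos\inner{\vec y,\vec S})\cos\inner{\vec w,\vec S}\big]
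=\phi(\vec w)-\frac{\phi(\vec w+\vec y)+\phi(\vec w-\vec y)}2
\le\phi(\vec w)\norm{\vec y}^\alpha .
\]
Let $\xi_0,\xi_1,\xi_2$ be independent standard Gaussian variables, and let $r>0$. Replace
$\vec y$ by $\xi_0\vec y/r$ and $\vec w$ by $(\xi_1\vec z_1+\xi_2\vec z_2)/r$, and average.
Regularity and the boundedness of the planar Gaussian density give
\[
\E\Big[\big(1-e^{-\inner{\vec y,\vec S}^2/(2r^2)}\big)e^{-\abs{\vec\zeta}^2/(2r^2)}\Big]
\le C\frac{\norm{\vec y}^\alpha}{r^\alpha}\,\E e^{-(\abs{(\xi_1,\xi_2)}/(2r))^\alpha}
\le C\frac{\norm{\vec y}^\alpha}{r^\alpha}\min\{1,r^2\}.
\]
The left-hand side is at least
$c\,\prob(\abs{\inner{\vec y,\vec S}}\ge\abs{\vec\zeta},\ r<\abs{\vec\zeta}\le2r)$. Since
$\vec\zeta\ne\vec0$ almost surely, it remains to sum over $r=2^k$, $k\in\mathbb Z$. The series
converges because $0<\alpha<2$.
\end{proof}

\begin{lemma}\label{lemma: continuity}
Put $q=1$ if $\alpha>1$, and $q=3\alpha/4$ if $\alpha\le1$. Let
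$\theta=(\vec x,\vec y,\vec z_1,\vec z_2)$ and
$\theta'=(\vec x',\vec y',\vec z_1',\vec z_2')$ be regular quadruples whose corresponding
components differ by at most $r$ in norm. Then
\begin{enumerate}[label=(\roman*)]
\item $\E K_\theta(\vec S)^2\le C\norm{\vec y}^\alpha$;
\item $\abs{\Psi(\theta)-\Psi(\theta')}\le Cr^q$;
\item if $\vec y=\vec y'$, then
$\abs{\Psi(\theta)-\Psi(\theta')}\le Cr^q\norm{\vec y}^{\alpha-q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(a,b,\vec\zeta)$ and $(a',b',\vec\zeta')$ be the arguments of $K$ in $K_\theta(\vec S)$
and $K_{\theta'}(\vec S)$. Denote their Euclidean distance by $\Delta$, and put
\[
\varrho=\min\{\abs{\vec\zeta},\abs{\vec\zeta'}\},\qquad
U=\min\{1,\Delta/\varrho\},\qquad V=\min\{1,\abs b/\varrho\}.
\]
From~\eqref{eq: kernel} we get $\abs K\le\min\{1,\abs b/\abs{\vec\zeta}\}$ and
$\abs{\nabla K}\le C/\abs{\vec\zeta}$, while the gradient in $(a,\vec\zeta)$ alone is at most
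$C\min\{1,\abs b/\abs{\vec\zeta}\}/\abs{\vec\zeta}$. We apply the gradient bounds along the
segment between the two points if $\Delta\le\varrho/2$, and the bound on $\abs K$ otherwise.
This gives $\abs{K_\theta(\vec S)}\le V$ and
\[
\abs{K_\theta(\vec S)-K_{\theta'}(\vec S)}\le
\begin{cases}CU&\text{in general},\\ CUV&\text{if }\vec y=\vec y'.\end{cases}
\]
By Lemma~\ref{lemma: tail} and a union bound, the decreasing rearrangements of $U$ and $V$ at
$t\in(0,1)$ are at most $C\min\{1,rt^{-1/\alpha}\}$ and
$C\min\{1,\norm{\vec y}t^{-1/\alpha}\}$. Hence $\E U\le Cr^q\int_0^1t^{-q/\alpha}\,dt$, which
proves (ii) because $q<\alpha$.

For $0<r_1\le r_2$, splitting the integral at $r_1^\alpha$ and $r_2^\alpha$ shows that
\[
\int_0^\infty\min\{1,r_1t^{-1/\alpha}\}\min\{1,r_2t^{-1/\alpha}\}\,dt\le
\begin{cases}
Cr_1r_2^{\alpha-1}&\text{if }\alpha>1,\\
Cr_1^\alpha(1+\log(r_2/r_1))&\text{if }\alpha\le1.
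\end{cases}
\]
In both cases this is at most $Cr_1^qr_2^{\alpha-q}$. As $q\ge\alpha-q$, it is also at most
$Cr_2^qr_1^{\alpha-q}$. The Hardy--Littlewood rearrangement inequality now gives
$\E V^2\le C\norm{\vec y}^\alpha$ and $\E UV\le Cr^q\norm{\vec y}^{\alpha-q}$, which prove (i)
and (iii).
\end{proof}

\begin{lemma}\label{lemma: signal}
There are $c_1,c_2>0$, depending only on $\alpha$, with the following property. Given a
splitting, let $\vec v,\vec u,\vec w_1,\vec w_2$ have norms in $[1/2,2]$ and be supported on
$I,J,\{l_1\},\{l_2\}$, respectively. Let $0<t\le s\le1$, and let $\vec h_1,\vec h_2$ be
supported on $J$ with $\norm{\vec h_i}\le c_1s$. Then
\[
\Psi(\vec v+t\vec u,\ s\vec u,\ \vec w_1+\vec h_1,\ \vec w_2+\vec h_2)
\ge c_2\,t\,s^{\alpha-1}.
\]
\end{lemma}

\begin{proof}
Put $a=\inner{\vec v,\vec S}$, $b=s\inner{\vec u,\vec S}$ and
$\zeta_i=\inner{\vec w_i+\vec h_i,\vec S}$. We have to bound $\E K(a+\lambda b,b,\vec\zeta)$
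from below at $\lambda=t/s\le1$. At $\lambda=0$ it vanishes, since $a$ is symmetric and
independent of $(b,\vec\zeta)$. Moreover,
\[
\frac{\partial}{\partial\lambda}K(a+\lambda b,b,\vec\zeta)
=\frac{b^2\,(b^2+\abs{\vec\zeta}^2)^{1/2}}{((a+\lambda b)^2+b^2+\abs{\vec\zeta}^2)^{3/2}}\ge0 .
\]
On the event $\{\abs a\le1,\ \abs b\ge1,\ \abs{\vec\zeta}\le3\}$, this derivative is bounded
below by a positive absolute constant for $\lambda\in[0,1]$. By independence
and~\eqref{eq: stable}, the probability of that event is at least
\[
\prob\Big(\abs a\le1,\ \max_i\abs{\inner{\vec w_i,\vec S}}\le1\Big)
\Big(\prob(\abs b\ge1)-\sum_i\prob(\abs{\inner{\vec h_i,\vec S}}>1)\Big)
\ge c\,s^\alpha,
\]
provided $c_1$ is small enough. Integrating over $\lambda\in[0,t/s]$ completes the proof.
\end{proof}

\section{Estimation of scatter under contamination}\label{sec: upper}

In this section, $P$ is the distribution of $\vec X=\vec\mu+\mat A\vec Z$, where $\vec Z$ is
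$\alpha$-symmetric and satisfies~\ref{A1} and~\ref{A2}. We observe a random sample
$\vec X_1,\dots,\vec X_n$ from any $\widetilde P$ with $\TV(\widetilde P,P)\le\varepsilon$.
This includes $\widetilde P=(1-\varepsilon)P+\varepsilon Q$. Fix a confidence parameter
$\delta\in(0,1/2)$, and put
\[
m=d+\log(1/\delta),\qquad N=\lfloor n/4\rfloor,\qquad
\psi(\varepsilon,x)=\varepsilon+x^{1/\beta}(\varepsilon+x)^{1-2/\beta}.
\]
We assume $n\ge4$, and cut the first $4N$ observations into three blocks of sizes $N$, $2N$
and $N$. For $i=1,3$, let $\widehat\sigma_i(\vec u)$ be half the interquartile range of the
values $\inner{\vec u,\vec X_j}$ in the $i$th block.

\subsection{Construction of the estimator}

The estimator is built in three steps. It involves constants $M\ge2$, $c_*\le1$, $\tau<1$ and
$\Lambda\geq1$, which depend only on $\alpha$. They are chosen in this order in the proofs of
Lemmas~\ref{lemma: separation} and~\ref{lemma: axes}.

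\smallskip\noindent\textbf{Step 1: A pilot estimator.} Let $\mat B$ be a non-singular matrix
that minimizes
\begin{equation}\label{eq: pilot}
\sup_{\vec u\neq\vec0}\big|\log\big(\widehat\sigma_1(\vec u)/\norm{\mat B\T\vec u}\big)\big|
\end{equation}
to within $1/n$. This is a projection estimator in the sense of \citet{MSY}, combined with the
idea of \citet{BN} of using the $\alpha$-norm. If $d\le3$, we stop and put $\hA=\mat B$.

\smallskip\noindent\textbf{Step 2: The axes.} From the second block, form the differences
\[
\vec Y_i=\mat B^{-1}(\vec X_{N+2i-1}-\vec X_{N+2i}),\qquad i=1,\dots,N.
\]
Put $\rho_k=2^{-k}\tau/M$. The integers $k\ge0$ with $\rho_k^p\ge n^{-1/2}$ are called
\emph{levels}. Define
\begin{equation}\label{eq: s}
s_k=\begin{cases}
M\rho_k&\text{if }\alpha\le1,\\
\min\big\{\tau,\ \big(N\rho_k^2/(\Lambda m)\big)^{1/(2-\alpha)}\big\}&\text{if }\alpha>1,
\end{cases}
\qquad g_k=\rho_k\,s_k^{\alpha-1}.
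\end{equation}
The candidate corrections of the pilot form the set
\[
\mathcal W=\big\{\mat W\in\R^{d\times d}\colon W_{j,j}=1\text{ for all }j,\
\norm{\mat W-\mat I}^p\le\rho_0^p/2\big\}.
\]
Any two of them differ by at most $\rho_0$ in norm.

For each non-empty set $I$ of coordinates, fix a maximal $\tau$-separated set $\mathcal N_I$
of unit vectors supported on $I$. For each level $k$, fix a maximal $\tau\rho_k$-separated
subset of $\R^d$, called the grid, and let $[\vec x]_k$ be a grid point within $\tau\rho_k$ of
$\vec x$. All distances here refer to $\norm{\cdot}$. A comparison of volumes shows that
$\mathcal N_I$ has at most $(C/\tau)^d$ elements, and that a ball of radius $O(\rho_k)$
contains at most $(C/\tau)^d$ grid points.

A \emph{probe} of $\mat W$ at level $k$ is a quadruple
\begin{equation}\label{eq: probe}
\theta=\big([\mat W\vec x]_k,\ s_k[\mat W\vec u]_k,\ [\mat W\vec z_1]_k,\
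[\mat W\vec z_2]_k\big)
\end{equation}
such that, for some splitting and some $\vec v\in\mathcal N_I$,
\begin{equation}\label{eq: frame}
\vec u\in\mathcal N_J,\qquad \vec x,\vec z_1,\vec z_2\text{ vanish on }J,\qquad
\norm{\vec x-\vec v}\le4\rho_k,\qquad\norm{\vec z_i-\vec e_{l_i}}\le4\rho_k .
\end{equation}
We say that $\mat W$ \emph{passes} level $k$ if
\[
\Big|\frac1N\sum_{i=1}^NK_\theta(\vec Y_i)\Big|\le3c_*g_k
\quad\text{for every probe $\theta$ of $\mat W$ at level $k$}.
\]
Let $\hW\in\mathcal W$ be a matrix that passes the longest initial run of levels
$0,1,2,\dots$.

\smallskip\noindent\textbf{Step 3: The scales.} Put
$\sigma_j=\widehat\sigma_3(\mat B\iT\hW\vec e_j)$ and
\begin{equation}\label{eq: estimator}
\hA=\mat B\,\hW\iT\diag(\sigma_1,\dots,\sigma_d).
\end{equation}
If some $\sigma_j$ vanishes, put $\hA=\mat B$ instead.

\begin{note}
The estimator uses only $\alpha$ and $\delta$, and the choices in it can be made measurable
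and equivariant. Express the first block in the affine frame of its first $d+1$ affinely
independent points. Take the first near-minimizer of~\eqref{eq: pilot} in a fixed list of the
non-singular rational matrices, and transform it back. In Step~2 only finitely many families
of probes occur, so $\hW$ can be chosen from a fixed finite list. Steps~2 and~3 depend only on
the differences of the vectors $\mat B^{-1}\vec X_i$. Hence a non-singular map
$\vec x\mapsto\mat G\vec x+\vec b$ of the data turns $\hA$ into $\mat G\hA$, whenever the
first block does not lie in a hyperplane.
\end{note}

\subsection{Concentration inequality for the axes}

Let $d\geq4$ and $\mat T=\mat A\T\mat B\iT$. In this subsection we condition on the first
block, and assume that the pilot is accurate in the following sense:
\begin{equation}\label{eq: good}
\text{for some diagonal }\mat D,\quad \mat W_*=\mat T^{-1}\mat D\in\mathcal W,\quad
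\norm{\mat T-\mat I}\le\tau,\quad\norm{\mat D-\mat I}\le\tau .
\end{equation}
The matrix $\mat W_*$ is the target of Step~2. The distribution of $\vec Y_i$ is within
$2\varepsilon$ in total variation of that of $\mat T\T(\vec Z-\vec Z')$, where $\vec Z'$ is an
independent copy of $\vec Z$. The vector $\vec Z-\vec Z'$ is $\alpha$-symmetric with a
continuous marginal. Write $\mat T\theta$ for the result of applying $\mat T$ to each
component of $\theta$. Lemma~\ref{lemma: direction} and $\abs K\le1$ give
\begin{equation}\label{eq: moments}
\abs{\E K_\theta(\vec Y_i)-\Psi(\mat T\theta)}\le4\varepsilon,\qquad
\E K_\theta(\vec Y_i)^2\le\E K_{\mat T\theta}(\vec S)^2+2\varepsilon .
\end{equation}
We first show that, in the population, the probes at level $k$ separate $\mat W_*$ from all
candidates at distance about $\rho_k$.

\begin{lemma}\label{lemma: separation}
The constants $M,c_*,\tau$ can be chosen, depending only on $\alpha$, so that
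under~\eqref{eq: good} the following holds at each level $k$ with $s_k\ge M\rho_k$.
\begin{enumerate}[label=(\roman*)]
\item Every probe $\theta$ of every $\mat W\in\mathcal W$ has
$\E K_{\mat T\theta}(\vec S)^2\le Cs_k^\alpha$.
\item Every probe $\theta$ of $\mat W_*$ has $\abs{\Psi(\mat T\theta)}\le c_*g_k$.
\item If $\mat W\in\mathcal W$ and $\rho_k/2<\norm{\mat W-\mat W_*}\le\rho_k$, then some probe
$\theta$ of $\mat W$ has $\Psi(\mat T\theta)\ge6c_*g_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $c_1,c_2$ from Lemma~\ref{lemma: signal} and $c_3=48^{-1/p}/2$, put $M=\max\{2,8/c_1\}$
and $c_*=\min\{1,c_2c_3/7\}$. We drop the index $k$, and note that $M\rho\le s\le\tau$. No
constant in this proof depends on $\tau$, which we take sufficiently small.

In all quadruples to which $\Psi$ is applied below, the last two components are
$\vec e_{l_i}+O(\tau)$, so these quadruples are regular. This holds in particular for
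$\mat T\theta$ whenever $\theta$ is a probe of a matrix in $\mathcal W$. The second component
of $\mat T\theta$ is $O(s)$, and (i) follows from Lemma~\ref{lemma: continuity}(i).

\proofpart{1}{Negligible perturbations}
Suppose that $\mat T\theta$ differs from a quadruple $\theta^\circ$ by $O(s\rho)$ in the
second component, and by $O(\tau\rho)$ in the other three. Change those three first, and the
second component afterwards. Lemma~\ref{lemma: continuity}(iii) and (ii) give
\[
\frac{\abs{\Psi(\mat T\theta)-\Psi(\theta^\circ)}}{g}
\le C\,\frac{(\tau\rho)^qs^{\alpha-q}+(s\rho)^q}{\rho s^{\alpha-1}}
\le\begin{cases}C(\tau+\tau^{2-\alpha})&\text{if }\alpha>1,\\
CM\tau^{\alpha/2}&\text{if }\alpha\le1,\end{cases}
\]
where we used $s=M\rho$ in the second case. For small $\tau$, therefore,
\begin{equation}\label{eq: negligible}
\abs{\Psi(\mat T\theta)-\Psi(\theta^\circ)}\le c_*g .
\end{equation}

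\proofpart{2}{The target}
Let $\theta$ be the probe~\eqref{eq: probe} of $\mat W_*$. Since $\mat T\mat W_*=\mat D$,
inequality~\eqref{eq: negligible} applies with
$\theta^\circ=(\mat D\vec x,s\mat D\vec u,\mat D\vec z_1,\mat D\vec z_2)$.
By~\eqref{eq: frame}, reversing the signs of the coordinates of $\vec S$ in $J$ reverses the
sign of $K_{\theta^\circ}(\vec S)$. Hence $\Psi(\theta^\circ)=0$, and (ii) follows.

\proofpart{3}{A wrong candidate}
The matrix $\mat H=\mat W-\mat W_*$ has zero diagonal. Put $\mat E=\mat W_*^{-1}\mat H$. Then,
using~\eqref{eq: Neumann},
\[
\mat T\mat W=\mat D(\mat I+\mat E),\qquad\norm{\mat E}\le2\rho,\qquad
\mat E=\mat H+O(\tau\rho).
\]
Apply Lemma~\ref{lemma: decoupling} to $\mat H$, and replace the resulting unit vector by some
$\vec v\in\mathcal N_I$ within distance $\tau$. The number $t=\norm{\mat P_J\mat E\vec v}$
satisfies $t^p\ge(\rho/2)^p/24-C(\tau\rho)^p$, and so
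\[
c_3\rho\le t\le2\rho\le s .
\]
Choose $\vec u\in\mathcal N_J$ with $\norm{\mat P_J\mat E\vec v-t\vec u}\le\tau t$.

Next we cancel the effect of $\mat E$ outside $J$. Let $\mat E'=(\mat I-\mat P_J)\mat E$ and
\[
\vec x=(\mat I+\mat E')^{-1}\vec v,\qquad\vec z_i=(\mat I+\mat E')^{-1}\vec e_{l_i}.
\]
By~\eqref{eq: Neumann}, these vectors have norm at most $2$. From
$\vec x=\vec v-\mat E'\vec x$ and $\vec z_i=\vec e_{l_i}-\mat E'\vec z_i$ we see
that~\eqref{eq: frame} holds. Let $\theta$ be the resulting probe of $\mat W$. We have
\begin{align*}
(\mat I+\mat E)\vec x&=\vec v+\mat P_J\mat E\vec x=\vec v+t\vec u+O(\tau\rho+\rho^2),\\
(\mat I+\mat E)\vec u&=\vec u+O(\rho),\\
(\mat I+\mat E)\vec z_i&=\vec e_{l_i}+\mat P_J\mat E\vec z_i .
\end{align*}
As $\rho\le\tau$, inequality~\eqref{eq: negligible} applies with
\[
\theta^\circ=\big(\mat D\vec v+t\mat D\vec u,\ s\mat D\vec u,\
\mat D\vec e_{l_1}+\vec h_1,\ \mat D\vec e_{l_2}+\vec h_2\big),\qquad
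\vec h_i=\mat D\mat P_J\mat E\vec z_i .
\]
The vectors $\vec h_i$ are supported on $J$, and $\norm{\vec h_i}\le8\rho\le c_1s$.
Lemma~\ref{lemma: signal} gives $\Psi(\theta^\circ)\ge c_2c_3g\ge7c_*g$, which proves (iii).
\end{proof}

Although $\mat W$ has $d^2-d$ free entries, only $e^{O(d)}$ probes matter at each level. This
is why the next bound has no logarithmic factor. The idea of testing on local nets at
successive scales goes back to \citet{LeCam} and \citet{Birge}.

\begin{lemma}\label{lemma: axes}
The constant $\Lambda$ can be chosen, depending only on $\alpha$, so that
under~\eqref{eq: good}
\[
\norm{\hW-\mat W_*}^p\le C\big(\psi(\varepsilon,m/n)+n^{-1/2}\big)
\]
with conditional probability at least $1-\delta/3$.
\end{lemma}

\begin{proof}
Call a level $k$ \emph{admissible} if
\begin{equation}\label{eq: admissible}
\rho_k^\alpha\ge M^{2-\alpha}\Lambda m/N\qquad\text{and}\qquad4\varepsilon\le c_*g_k .
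\end{equation}
Both $\rho_k$ and $g_k$ decrease in $k$, so the admissible levels are $0,\dots,k_*-1$ for some
$k_*\ge0$. At an admissible level, \eqref{eq: s} gives
\begin{equation}\label{eq: exponent}
s_k\ge M\rho_k,\qquad\varepsilon\le g_k\le s_k^\alpha,\qquad
\frac{Ng_k^2}{s_k^\alpha}=N\rho_k^2s_k^{\alpha-2}\ge\max\{\Lambda m,\ c\,n\rho_k^{2p}\}.
\end{equation}

Let $\Theta_k$ be the set of all level-$k$ probes of all $\mat W\in\mathcal W$ with
$\norm{\mat W-\mat W_*}\le\rho_k$. This set does not depend on the second block. The four grid
points in such a probe lie within $O(\rho_k)$ of $\mat W_*\vec v$, $\mat W_*\vec u$,
$\mat W_*\vec e_{l_1}$ and $\mat W_*\vec e_{l_2}$. Counting the splittings, the vectors
$\vec v,\vec u$, and these grid points, we find that $\Theta_k$ has at most
$4^d(C/\tau)^{6d}\le e^{Cd}$ elements.

Let $k$ be admissible and $\theta\in\Theta_k$. By~\eqref{eq: moments},~\eqref{eq: exponent}
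and Lemma~\ref{lemma: separation}(i), the variance of $K_\theta(\vec Y_i)$ is at most
$Cs_k^\alpha$. Bernstein's inequality, together with~\eqref{eq: moments}
and~\eqref{eq: admissible}, shows that
\begin{equation}\label{eq: deviation}
\Big|\frac1N\sum_{i=1}^NK_\theta(\vec Y_i)-\Psi(\mat T\theta)\Big|\le2c_*g_k
\end{equation}
fails with probability at most $2\exp(-cNg_k^2/s_k^\alpha)$. By~\eqref{eq: exponent}, the
probability that it fails for some admissible $k$ and some $\theta\in\Theta_k$ is at most
\[
2e^{Cd-c\Lambda m}\sum_{k<k_*}\exp(-c\,n\rho_k^{2p})\le Ce^{Cd-c\Lambda m}.
\]
Here we used that the numbers $n\rho_k^{2p}$ form a geometric sequence and are at least $1$.
The constants do not depend on $\Lambda$, so this probability is at most $\delta/3$ for large
$\Lambda$.

Suppose that~\eqref{eq: deviation} never fails. By Lemma~\ref{lemma: separation}(ii),
$\mat W_*$ passes all admissible levels, and hence so does $\hW$. We have
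$\norm{\hW-\mat W_*}\le\rho_0$. If $\rho_{k+1}<\norm{\hW-\mat W_*}\le\rho_k$ for some $k<k_*$,
then Lemma~\ref{lemma: separation}(iii) provides a probe of $\hW$ in $\Theta_k$ whose
empirical mean is at least $4c_*g_k$. This is impossible, because $\hW$ passes level $k$. Thus
$\norm{\hW-\mat W_*}\le\rho_{k_*}$.

It remains to bound $\rho=\rho_{k_*}$. Either $\rho^p<n^{-1/2}$, or one of the
inequalities~\eqref{eq: admissible} fails at $k_*$. For $\alpha\le1$, the latter gives
$\rho^\alpha\le C(\varepsilon+m/n)$. For $\alpha>1$, it gives one of
\[
\rho\le C(m/n)^{1/\alpha},\qquad\rho\le C\varepsilon,\qquad
\rho\,(n\rho^2/m)^{(\alpha-1)/(2-\alpha)}\le C\varepsilon .
\]
The last inequality means that $\rho\le C\varepsilon^{2/\alpha-1}(m/n)^{1-1/\alpha}$. In each
of these cases $\rho^p\le C\psi(\varepsilon,m/n)$.
\end{proof}

\subsection{Concentration inequality for the scatter estimator}

We can now prove the upper bound. In this subsection, constants may depend on $\alpha$,
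$\gamma$ and $\kappa$.

\begin{theorem}\label{th: upper}
Let $\alpha\in(0,2)$ and $\gamma,\kappa>0$. There are constants $c,C>0$ such that the
following holds whenever $d\ge2$, $\delta\in(0,1/2)$, $\varepsilon\le c$ and
$d+\log(1/\delta)\le cn$. Let $P$ be the distribution of $\vec\mu+\mat A\vec Z$, where
$\mat A$ is non-singular and $\vec Z$ is $\alpha$-symmetric and satisfies~\ref{A1}
and~\ref{A2}. For a random sample from any $\widetilde P$ with
$\TV(\widetilde P,P)\le\varepsilon$, the estimator $\hA$ satisfies
\begin{equation}\label{eq: upper}
\prob\left(L(\hA,\mat A)\le
C\Big(R(n,d,\varepsilon)+\sqrt{\frac{\log(1/\delta)}n}\Big)\right)\ge1-\delta .
\end{equation}
\end{theorem}

\begin{proof}
We start with an observation on quartiles. Let $G$ be a distribution function within uniform
distance $\Delta<\gamma\kappa$ of that of $\inner{\vec u,\vec X}$, and let $\sigma(G)$ be half
its interquartile range. Write an upper quartile of $G$ as
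$\inner{\vec u,\vec\mu}+t\norm{\mat A\T\vec u}$. Since $F$ is continuous,
$\abs{F(t)-3/4}\le\Delta$, and~\ref{A2} gives $\abs{t-1}\le\Delta/\kappa$. The lower quartile
is treated in the same way, by the symmetry of $F$. Therefore
\begin{equation}\label{eq: quartile}
\big|\sigma(G)/\norm{\mat A\T\vec u}-1\big|\le\Delta/\kappa .
\end{equation}

\proofpart{1}{The pilot}
With probability at least $1-\delta/3$, the empirical distribution of the first block is
within $\varepsilon+C\sqrt{m/n}$ of $P$ on all halfspaces. This is the Vapnik--Chervonenkis
inequality, in the form of \citet[Lemma~A1]{BN}. By~\eqref{eq: quartile}, the
criterion~\eqref{eq: pilot} at $\mat A$ is then at most $C(\varepsilon+\sqrt{m/n})$. The
triangle inequality gives
\[
L(\mat B,\mat A)\le C(\varepsilon+\sqrt{m/n}).
\]
This proves the theorem for $d\le3$, so let $d\ge4$.

Apply Lemma~\ref{lemma: isometry} to $\mat A\T\mat B\iT$, and replace $\mat A$ by
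$\mat A\mat\Pi\T$, which changes neither $P$ nor the loss. By the choice of $c$, we can make
$\norm{\mat T-\mat I}$ smaller than any prescribed constant. Let $\mat D$ be the inverse of
the diagonal part of $\mat T^{-1}$. Then $\mat T^{-1}\mat D$ has unit diagonal, and both
$\mat D$ and $\mat T^{-1}\mat D$ are $\mat I+O(\norm{\mat T-\mat I})$. Thus~\eqref{eq: good}
holds.

\proofpart{2}{The axes and the scales}
Put $\bar R=\psi(\varepsilon,m/n)+\sqrt{\log(d/\delta)/n}$, which is small by the choice of
$c$. By Lemma~\ref{lemma: axes}, the matrix $\mat H=\hW-\mat W_*$ satisfies
$\norm{\mat H}^p\le C\bar R$, except on a further event of probability at most $\delta/3$.

Condition on the first two blocks. The true scale in the direction $\mat B\iT\hW\vec e_j$ is
\[
\norm{\mat T\hW\vec e_j}=\norm{(\mat D+\mat T\mat H)\vec e_j}=D_{j,j}(1+O(\bar R)).
\]
Apply the Dvoretzky--Kiefer--Wolfowitz inequality to the third block in these $d$ directions.
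With probability at least $1-\delta/3$, inequality~\eqref{eq: quartile} holds in all of them
with $\Delta=\varepsilon+C\sqrt{\log(d/\delta)/n}$. Hence $\sigma_j=D_{j,j}(1+O(\bar R))$ for
all $j$. By~\eqref{eq: estimator},
\begin{equation}\label{eq: factorization}
\mat A\T\hA\iT=(\mat I+\mat T\mat H\mat D^{-1})\,
\diag(D_{1,1}/\sigma_1,\dots,D_{d,d}/\sigma_d).
\end{equation}
Each of the two factors changes the norm of any vector by a factor $1+O(\bar R)$; for the
first one, use~\eqref{eq: Neumann}. Therefore $L(\hA,\mat A)\le C\bar R$.

Finally, $\psi(\varepsilon,x)$ increases in $x$, and
$\psi(\varepsilon,2x)\le2\psi(\varepsilon,x)$. The weighted inequality between arithmetic and
geometric means gives $\psi(\varepsilon,x)\le C(\varepsilon+\sqrt x)$ for $x\le1$. Since
$m\le2\max\{d,\log(1/\delta)\}$, we conclude that
$\bar R\le C(R(n,d,\varepsilon)+\sqrt{\log(1/\delta)/n})$.
\end{proof}

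\begin{note}
The conclusion also holds in a matrix norm. For $d\ge4$, formula~\eqref{eq: factorization}
shows that $\min_{\mat\Pi}\norm{\mat A\T\hA\iT-\mat\Pi}$ obeys the bound in~\eqref{eq: upper},
where $\mat\Pi$ runs over the signed permutation matrices.
\end{note}

\begin{note}
Theorem~\ref{th: upper} is a statistical result. Step~2 examines exponentially many probes,
and we make no claim about efficient computation. The theorem shows that the bound
$\varepsilon+\sqrt{d/n}$ can be improved, but it does not determine the exact error of the
$\alpha$-scatter median of \citet{BN}.
\end{note}

\section{Minimax lower bound}\label{sec: lower}

The rate in Theorem~\ref{th: upper} cannot be improved, even if $\vec\mu$ and $F$ are known
and the contamination is of Huber's type. Let $P_{\mat A}$ be the distribution of
$\mat A\vec S$. Since $L$ is invariant under a common rescaling of its arguments, we may
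ignore the factor that normalizes $\vec S$ to satisfy~\ref{A1}.

\begin{theorem}\label{th: lower}
Let $\alpha\in(0,2)$. There is $c>0$, depending only on $\alpha$, such that for all
$n\ge d\ge2$ and $\varepsilon\in[0,1/2]$,
\[
\inf_{\hA}\ \sup_{\mat A,Q}\ \prob\big(L(\hA,\mat A)\ge c\,R(n,d,\varepsilon)\big)\ge\frac13 .
\]
The infimum is over all, possibly randomized, estimators based on a random sample of size $n$
from $(1-\varepsilon)P_{\mat A}+\varepsilon Q$. The supremum is over all non-singular $\mat A$
and all distributions $Q$.
\end{theorem}

The first two parts of the proof use standard reductions \citep[Chapter~2]{Tsy}. The third
produces the interaction term. It adapts the idea behind the least favorable pairs of
\citet{Huber65} to a whole hypercube of hypotheses.

\begin{proof}
It suffices to prove the bound separately for each term in the expanded form of
$R(n,d,\varepsilon)$. A distribution has the form $(1-\varepsilon)P_{\mat A}+\varepsilon Q$
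exactly when it is at least $(1-\varepsilon)P_{\mat A}$ as a measure. In particular,
$P_{\mat A}$ itself has this form.

\proofpart{1}{Diagonal perturbations}
For $0<t\le1$, let $\mat A_j=\mat I+t\vec e_j\vec e_j\T$, so that
$L(\mat A_j,\mat I)=\log(1+t)\ge t/2$. The likelihood ratio of $P_{\mat A_j}$ with respect to
$P_{\mat I}$ depends only on the $j$th coordinate, and it is $1+O(t)$ uniformly,
by~\eqref{eq: stable}.

If $\varepsilon>0$, take $t=c\varepsilon$ so that
$\TV(P_{\mat A_1},P_{\mat I})\le\varepsilon$. The normalized maximum of the two densities is
then at least $1-\varepsilon$ times each of them. For a sample from that density, the loss is
at least $t/4$ with probability at least $1/2$ for one of the two matrices. This gives the
term $\varepsilon$, as in \citet[Section~5]{CGR18}.

Next take $t=c\sqrt{\log(d)/n}$. The $d$ likelihood ratios are independent under $P_{\mat I}$,
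so
\[
\chi^2\Big(\frac1d\sum_{j=1}^dP_{\mat A_j}^{\otimes n},\ P_{\mat I}^{\otimes n}\Big)
\le\frac{(1+Ct^2)^n-1}{d}\le\frac{d^{1/9}-1}{d}\le\frac19
\]
for small $c$. The total variation distance is thus at most $1/3$. The test that accepts
$\mat I$ when $L(\hA,\mat I)<t/4$ must err with probability at least $1/3$ under $\mat I$ or
under some $\mat A_j$. When it errs, the loss is at least $t/4$. This gives the term
$\sqrt{\log(d)/n}$.

\proofpart{2}{A hypercube in one row}
For $\eta>0$ and $\vec\omega=(\omega_2,\dots,\omega_d)\in\{-1,1\}^{d-1}$, define
$\mat A_{\vec\omega}$ by
\[
\mat A_{\vec\omega}\vec S=\Big(S_1+\eta\sum_{k=2}^d\omega_kS_k,\ S_2,\ \dots,\ S_d\Big)\T ,
\]
and write $P_{\vec\omega}$ for the distribution of this vector. Let
$\vec\omega\ne\vec\omega'$ and $\vec r=\eta(\vec\omega-\vec\omega')$. The matrix
$\mat A_{\vec\omega}\T\mat A_{\vec\omega'}\iT$ maps $(1,\vec w)$ to $(1,\vec w+\vec r)$. Take
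$\vec w=\vec0$ if $\alpha\le1$, and $\vec w=\vec r/\norm{\vec r}$ if $\alpha>1$. The ratio of
the norms is $(1+\norm{\vec r}^\alpha)^{1/\alpha}$ in the first case, and at least
$1+\norm{\vec r}/2$ in the second. Hence
\begin{equation}\label{eq: cube}
L(\mat A_{\vec\omega},\mat A_{\vec\omega'})\ge c\min\{1,\norm{\vec r}^p\}.
\end{equation}

Suppose that we can find distributions
$\widetilde P_{\vec\omega}\ge(1-\varepsilon)P_{\vec\omega}$ such that
\begin{equation}\label{eq: neighbors}
h^2(\widetilde P_{\vec\omega},\widetilde P_{\vec\omega'})\le\frac1{100n}
\quad\text{whenever $\vec\omega$ and $\vec\omega'$ differ in one coordinate}.
\end{equation}
The $n$-fold products of such neighbors are within $1/10$ in total variation. Let $\vec\omega$
be uniform, and let $\widehat{\vec\omega}$ minimize $L(\hA,\mat A_{\vec\omega'})$ over
$\vec\omega'$. As in Assouad's lemma, each coordinate of $\widehat{\vec\omega}$ is wrong with
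probability at least $0.45$. So, with probability at least $(0.45-0.1)/0.9>1/3$, at least a
tenth of the coordinates are wrong. On that event,~\eqref{eq: cube} gives
\begin{equation}\label{eq: Assouad}
L(\hA,\mat A_{\vec\omega})\ge\tfrac12L(\mat A_{\widehat{\vec\omega}},\mat A_{\vec\omega})
\ge c\min\{1,(\eta\,d^{1/\alpha})^p\}.
\end{equation}

By~\eqref{eq: stable}, the squared Hellinger distance between $f$ and its translate by $x$ is
at most $C\min\{1,x^2\}$. Conditioning on $S_2,\dots,S_d$, we obtain for neighbors
\[
h^2(P_{\vec\omega},P_{\vec\omega'})\le C\,\E\min\{1,\eta^2S_1^2\}\le C\eta^\alpha .
\]
Thus~\eqref{eq: neighbors} holds with $\widetilde P_{\vec\omega}=P_{\vec\omega}$ and
$\eta=cn^{-1/\alpha}$, and~\eqref{eq: Assouad} gives the term $(d/n)^{p/\alpha}$. This
completes the proof if $\alpha\le1$ or $\varepsilon\le d/n$.

\proofpart{3}{Masking the extreme observations}
Let $\alpha>1$ and $\varepsilon>d/n$. For a small constant $c_0\le1$, put
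$t=(d^2/(n\varepsilon^2))^{1/\alpha}$ and $\eta=c_0\varepsilon t^{\alpha-1}/d$. Then
\begin{equation}\label{eq: choice}
\eta t\le1,\qquad d\,\eta\,t^{1-\alpha}=c_0\varepsilon,\qquad
\eta^2t^{2-\alpha}=\frac{c_0^2}n,\qquad
\eta\,d^{1/\alpha}=c_0\,\varepsilon^{2/\alpha-1}\Big(\frac dn\Big)^{1-1/\alpha}.
\end{equation}
We will add mass to $P_{\vec\omega}$ in such a way that an observation with $\abs{x_k}>t$ says
nothing about $\omega_k$. Let $C_f=\sup\abs{f'/f}$, and let $\delta_y$ be the point mass at
$y$. For $x\in\R$ and $\omega=\pm1$, define a finite measure on $\R$ by
\[
\nu_{x,\omega}=\begin{cases}
\delta_{\eta\omega x}&\text{if }\abs x\le t,\\
e^{C_f\eta\abs x}\,\delta_0&\text{if }t<\abs x\le1/\eta,\\
\delta_{\eta x}+\delta_{-\eta x}&\text{if }\abs x>1/\eta .
\end{cases}
\]
In each of the three cases,
\begin{equation}\label{eq: domination}
f*\nu_{x,\omega}\ge f*\delta_{\eta\omega x}\quad\text{pointwise}.
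\end{equation}
The total mass $w(x)$ of $\nu_{x,\omega}$ does not depend on $\omega$. It equals $1$ for
$\abs x\le t$, and lies between $1$ and $1+C\eta\abs x$ otherwise. By~\eqref{eq: stable}, its
mean $\bar w=\E w(S_1)$ lies between $1$ and $1+C\eta t^{1-\alpha}$. For small $c_0$,
\eqref{eq: choice} then gives $\bar w^{d-1}\le e^{Cc_0\varepsilon}\le1/(1-\varepsilon)$.

Let $\widetilde P_{\vec\omega}$ be the probability distribution with density
\[
\vec x\mapsto\bar w^{-(d-1)}\,
\big(f*\nu_{x_2,\omega_2}*\dots*\nu_{x_d,\omega_d}\big)(x_1)\prod_{k=2}^df(x_k).
\]
Convolution with a positive measure preserves pointwise inequalities.
Applying~\eqref{eq: domination} to one factor at a time, we obtain
$\widetilde P_{\vec\omega}\ge(1-\varepsilon)P_{\vec\omega}$.

Under $\widetilde P_{\vec\omega}$, the coordinates $x_2,\dots,x_d$ are independent with
density $fw/\bar w$. This density does not depend on $\vec\omega$, and is at most $f$ on
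$[-t,t]$. Let $\vec\omega$ and $\vec\omega'$ differ only in the $k$th coordinate. If
$\abs{x_k}>t$, the two conditional distributions of $x_1$ coincide. Otherwise, they arise from
$f*\delta_{\eta x_k}$ and $f*\delta_{-\eta x_k}$ by convolution with one and the same
probability measure, which cannot increase the Hellinger distance. Therefore
\[
h^2(\widetilde P_{\vec\omega},\widetilde P_{\vec\omega'})
\le C\eta^2\int_{-t}^tx^2f(x)\,dx\le C\eta^2t^{2-\alpha}=\frac{Cc_0^2}{n}.
\]
So~\eqref{eq: neighbors} holds for small $c_0$. Now~\eqref{eq: Assouad} and the last identity
in~\eqref{eq: choice} give the remaining term $\varepsilon^{2/\alpha-1}(d/n)^{1-1/\alpha}$.
\end{proof}

\begin{note}
Theorem~\ref{th: lower} remains true if $\vec S$ is replaced by $\xi\vec S$, where $\xi>0$ is
an independent random variable with any known distribution. Indeed, multiplying the
observations by independent copies of $\xi$ maps the contaminated stable model into the
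contaminated model of $\xi\vec S$, with the same $\mat A$ and $\varepsilon$.
\end{note}

Theorems~\ref{th: upper} and~\ref{th: lower} identify~\eqref{eq: rate} as the minimax rate
when $\varepsilon$ and $d/n$ are below a constant. This holds for any $\gamma,\kappa$ that
admit the stable distribution, both in Huber's model and in total variation neighborhoods.

Let us compare the result with the general lower bound of \citet{CGR18}, which is the maximum
of the uncontaminated rate and the modulus of continuity. The latter is the largest value of
$L(\mat A,\mat A')$ over pairs of distributions in the model within total variation distance
$\varepsilon/(1-\varepsilon)$. By~\eqref{eq: quartile} and Part~1 of the last proof, it is of
order $\varepsilon$. Now let $1<\alpha<2$, and suppose that
$\varepsilon=(d/n)^{1/\alpha}\ge\sqrt{\log(d)/n}$. Then
\[
\frac{R(n,d,\varepsilon)}{\max\{R(n,d,0),\varepsilon\}}
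\asymp\Big(\frac nd\Big)^{(\alpha-1)(2-\alpha)/\alpha^2}.
\]
For instance, take $\alpha=4/3$, $n=d^2$ and $\varepsilon=d^{-3/4}$. Sampling alone and
contamination alone each cause an error of order $d^{-3/4}$. The earlier upper bound
$\varepsilon+\sqrt{d/n}$ is of order $d^{-1/2}$. The minimax rate is $d^{-5/8}$.

\begingroup
\small
\setlength{\bibsep}{2pt}
\endgroup

\end{document}
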